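# How Occupation-Time-Adapted Perturbations Explore: Ballistic Motion and a Sharp Recurrence Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Han, Tajrobehkar and Tang perturb gradient descent with a walk that steps right with probability $w(L)/(w(L)+w(R))$, where $L$ and $R$ count its past positions to the left and to the right. They motivate it by a lattice walk conjectured to be recurrent with displacement $t^{2/3}$. We ask how their own walk behaves. For every polynomial weight it is ballistic, with the largest possible speed. The transition to recurrence occurs among bounded weights, and we find it exactly. If $\frac12\log(w(\infty)/w(n))\sim a/(\sqrt n\log n)$, the walk is recurrent for $a<a_*$ and transient for $a>a_*$, where $a_*=\sqrt{8/(3\pi)}$. Its upper envelope is $\sqrt t(\log t)^{a/a_*+o(1)}$. We also show that strengthening the repulsion can turn a transient walk into a recurrent one.

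## 1. Introduction

Near a saddle point or on a plateau, perturbed gradient descent (Jin et al., 2017) relies on its noise to move. Guo et al. (2020) proposed directing this noise toward the side that has been visited less. In each coordinate, their mechanism is the walk

$$
X_{t+1}=\begin{cases}X_t+r\,\mathrm{Unif}(0,1)&\text{with probability }\frac{w(L_t)}{w(L_t)+w(R_t)},\\ X_t-r\,\mathrm{Unif}(0,1)&\text{otherwise.}\end{cases}\tag{1}
$$

Here $L_t=\#\{s<t:X_s\le X_t\}$, $R_t=t-L_t$, and $w$ is a positive nondecreasing weight.

Their complexity bounds match those for uniform noise, and their non-localization theorem concerns a different walk on $\mathbb Z$. This leaves a basic question: *how does (1) explore the line, and how does the answer depend on $w$?* We know of no earlier study of it. Three lines of work are close.

**Local repulsion:** The lattice walk behind (1) compares the numbers of visits to two neighboring sites. Tóth (1995) established the scale $t^{2/3}$ for its edge version with exponential weights. See Kosygina et al. (2026) for recent limit theorems. By contrast, (1) compares two half-lines, so it is repelled by the median of its past.

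**Long-range repulsion:** Durrett and Rogers (1992) introduced diffusions with drift $\int_0^t f(X_t-X_s)\,ds$, and Mountford and Tarrès (2008) proved a strong law for a repulsive kernel of unbounded support. Comets et al. (2011) proved strong laws for a walk repelled by its center of mass. These drifts depend on distances, while the drift of (1) depends on ranks.

**Drift near an extreme:** Davis (1996) studied walks biased only at the ends of their range. Pinsky (2012) found sharp recurrence thresholds for diffusions with a drift switched on near the running maximum. His process regenerates at the maximum. The walk (1) does not, because earlier excursions affect the ranks in later ones.

**The idea.** We study excursions below the running maximum. Put $g(n)=\frac12\log(w(\infty)/w(n))$. At depth $y$, about $y^2$ past positions lie above the walk. The bias is then about $g(y^2)$, and it acts for about $y^2$ steps. It reduces the chance of doubling the depth by a fraction of order $y\,g(y^2)$.

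When $g(n)\sim a/(\sqrt n\log n)$, these reductions multiply to a power of $\log y$. We compute this power from one side by a change of measure, and from the other by an induction over scales. Recurrence is decided by whether it exceeds one.

**The results.** Every weight leaves an interval in at most diffusive time (Theorem 3.1). Positive speed sets in when $g(n)$ has order $n^{-1/2}$ (Theorem 3.2). The main result is the sharp recurrence threshold (Theorem 3.3). Finally, transience is not monotone in the repulsion (Theorem 3.4).

**Notations:** By scaling, take $r=1$ and $X_0=0$. Let $\mathcal F_t$ be the natural filtration, $M_t=\max_{s\le t}X_s$, and $T_x=\inf\{t:X_t\ge x\}$. Past positions are called *points*. A time $t$ is a *record* if $X_t=M_t$.

The *excursion* from a record $t$ has *depth* $Y_s=X_t-X_{t+s}$ and ends at $\tau_0=\inf\{s\ge1:Y_s\le0\}$. For $y>0$, put $\tau_y=\inf\{s:Y_s\ge y\}$. The excursion *reaches depth $y$* if $\tau_y<\tau_0$. Constants $c,C>0$ may change from line to line. Unless called absolute, they may depend on $w$ and on fixed parameters.

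Section 2 gives background, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

## 2. Background and Existing Results

### 2.1. The Walk

Given $\mathcal F_t$, the step $\xi_{t+1}=X_{t+1}-X_t$ has density

$$
\tfrac12(1+b_t\operatorname{sgn}u)\ \text{ on }[-1,1],\qquad b_t=\frac{w(L_t)-w(R_t)}{w(L_t)+w(R_t)}.\tag{2}
$$

Its mean is $b_t/2$ and its second moment is $1/3$. Hence $X_t=N_t+\frac12\sum_{s<t}b_s$, where $N$ is a martingale with bounded increments and conditional variances in $[1/12,1/3]$. Ties have probability zero, so $X$ and $-X$ have the same law.

For bounded $w$, the function $g$ is nonincreasing and tends to zero, and $b_t=\tanh(g(R_t)-g(L_t))$. Therefore

$$
\tanh g(R_t)-g(L_t)\le b_t\le\tanh g(R_t).\tag{3}
$$

**Definition 2.1.** The walk is *recurrent* if $\limsup X_t=\infty$ and $\liminf X_t=-\infty$ almost surely. It is *transient* if $|X_t|\to\infty$ almost surely, and *ballistic* if $\liminf|X_t|/t>0$ almost surely.

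### 2.2. Classical Results

Let $S$ be a random walk with independent $\mathrm{Unif}(-1,1)$ steps. For $y\ge0$, put $h(y)=y-\mathbb E_yS_\sigma$, where $\sigma=\inf\{n\ge1:S_n\le0\}$.

**Theorem 2.2** (Feller, 1971, Chapters XI, XII and XVIII; Bertoin and Doney, 1994). *The first ladder height of $S$ has mean $h(0)=1/\sqrt6$. The function $h$ is nondecreasing, $y\le h(y)\le y+1$, and $h(y)-y$ converges as $y\to\infty$. Moreover, $h(y)=\mathbb E_y[h(S_1);S_1>0]$.*

**Theorem 2.3** (see Borodin and Salminen, 2002). *The time $\Theta$ that standard Brownian motion spends above $0$ before hitting $1$ satisfies $\mathbb Ee^{-s\Theta}=1/\cosh\sqrt{2s}$.*

In particular, all negative moments of $\Theta$ are finite, and

$$
\mathbb E\Theta^{-1/2}=\frac1{\sqrt\pi}\int_0^\infty\frac{ds}{\sqrt s\cosh\sqrt{2s}}=\sqrt{\pi/2}.\tag{4}
$$

We also use the martingale invariance principle, Lévy's zero-one law and the conditional Borel–Cantelli lemma (Hall and Heyde, 1980).

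## 3. Main Results

### 3.1. Non-Localization

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every weight and every $y\ge1$, the expected exit time from $[-y,y]$ is at most $Cy^2$.*

The proof is in Appendix A.

### 3.2. Ballistic Motion

**Theorem 3.2.**

*(i) Suppose that for some integer $K\ge2$,*
$$
\liminf_{n\to\infty}\frac{\sqrt n}{2}\log\frac{w(Kn)}{w(n)}>\frac2{\sqrt3}.
$$
*Then the walk is ballistic. If $w$ is also unbounded, then $X_t/t$ converges almost surely to $1/2$ or $-1/2$, each with probability $1/2$.*

*(ii) There is an absolute constant $\lambda_0>0$ such that $X_t/t\to0$ almost surely whenever $w$ is bounded and $\limsup\sqrt n\,g(n)<\lambda_0$.*

Appendix B proves (i) by bounding the whole occupation profile with one scalar process, to which the moment method of Lamperti (1963) applies. Part (ii) is proved in Appendix C.

### 3.3. The Recurrence Threshold

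**Theorem 3.3.** *Let $w$ be bounded, and suppose that*
$$
g(n)\sqrt n\log n\longrightarrow a\in[0,\infty).\tag{5}
$$
*Put $a_*=\sqrt{8/(3\pi)}$. The walk is recurrent if $a<a_*$ and transient if $a>a_*$. For every $a$, almost surely,*
$$
\limsup_{t\to\infty}\frac{\log(|X_t|/\sqrt t)}{\log\log t}=\frac a{a_*}.\tag{6}
$$

Appendix C proves recurrence and the upper bound in (6), using Feller's duality and the walk conditioned to stay positive. Appendix D proves transience and the lower bound. Its accounting of drift by optional stopping is in the spirit of Zerner (2005).

### 3.4. Failure of Monotonicity

Call $w'$ *more repulsive* than $w$ if $w'/w$ is nondecreasing. The bias away from the median is then at least as large under $w'$, for every pair $(L,R)$.

**Theorem 3.4.** *Let $w$ satisfy (5) with $a>a_*$. There is a more repulsive weight $w'$, with $w'(n)\to\infty$, whose walk is recurrent.*

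Thus the increasingly repulsive weights $1$, $w$, $w'$ and $(1+n)w'(n)$ give a recurrent, a transient, a recurrent and a ballistic walk, in that order. The proof is in Appendix E.

## 4. Examples

**Example 1.** Theorem 3.2(i) covers the weights $1+n^\alpha$, $\alpha>0$, proposed by Guo et al. It also covers $\log(n+2)$ and $e^{\beta n}$, $\beta>0$.

Run (1) independently in $d$ coordinates, with one of these weights and amplitude $r/\sqrt d$. Almost surely, the process leaves the ball of radius $D$ after $(2+o(1))D/r$ steps as $D\to\infty$. Its limiting direction is uniform among the $2^d$ diagonals. Independent centered perturbations of norm at most $r$ need at least $D^2/r^2$ steps on average. The mechanism therefore gains a quadratic factor in exit time, but commits to one direction.

This comparison concerns the perturbations alone. It omits gradient steps and the finite counting windows used in the experiments of Guo et al.

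**Example 2.** For $w(n)=\exp(-(n+1)^{-\beta})$, the walk is ballistic if $0<\beta<1/2$ and recurrent if $\beta>1/2$.

**Example 3.** For $w(n)=\exp(-2a/(\sqrt{n+2}\log(n+2)))$, the threshold is $a_*\approx0.921$. At $a=1$ the walk is transient, although $|X_t|\le\sqrt t(\log t)^{1.1}$ eventually.

## 5. Conclusion

For the weights proposed by Guo et al., the walk (1) chooses a direction and follows it at full speed. Its transition to recurrence lies among weights that converge to a constant at rate $1/(\sqrt n\log n)$.

We have not decided recurrence at $a=a_*$, or for regular weights between (5) and the ballistic regime. Theorem 3.4 shows that no general monotonicity principle can fill the latter gap. The best constant in Theorem 3.2 also remains open.

## A. Proof of Theorem 3.1 and two general lemmas

**Proof of Theorem 3.1.** Let $U_t=\sum_{s<t}|X_t-X_s|$. Call the right side *favored* at time $t$ if $b_t\ge0$, and the left side otherwise. Let $n_t$ count the points within distance $1/2$ of $X_t$ on the favored side. Convexity gives

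$$
\mathbb E[U_{t+1}-U_t\mid\mathcal F_t]\ge\tfrac12(L_t-R_t)b_t+\tfrac18n_t\ge\tfrac18n_t.
$$

Indeed, each of the $n_t$ points contributes, beyond its linear term, twice the expected overshoot past it. This is at least $\int_{1/2}^1(u-\frac12)\,du=\frac18$.

Cover $[-y,y]$ by disjoint cells of length $1/8$. Classify times by the occupied cell and the favored side, which gives $O(y)$ classes. Call a time *successful* if the next step goes to the favored side and has length in $(1/8,3/8)$. This has conditional probability at least $1/8$. A successful time creates a point that is counted by $n_t$ at every later time $t$ of its class.

Let $\tau$ be the exit time truncated at a fixed integer, and let $J$ count the successful times before $\tau$. By Cauchy–Schwarz, $\sum_{t<\tau}n_t\ge cJ^2/y-J/2$. Also $\mathbb EJ\ge\mathbb E\tau/8$, $J\le\tau$ and $U_\tau\le3y\tau$. Hence $c(\mathbb E\tau)^2/y\le Cy\,\mathbb E\tau$. Remove the truncation. ∎

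Call a record $t$ *$(\delta,\eta)$-fresh* if $X_t\ge M_{\lfloor(1-\delta)t\rfloor}+\eta\sqrt t$.

**Lemma A.1.** *Almost surely, $\limsup|X_t|/\sqrt t>0$. For each $\delta\in(0,1)$, there is almost surely a rational $\eta>0$ such that $X$ or $-X$ has infinitely many $(\delta,\eta)$-fresh records.*

*Proof.* Theorem 3.1 gives $\mathbb P(\max_{s\le n}|X_s|\le\varepsilon\sqrt n)\le C\varepsilon^2$ for large $n$, which proves the first claim. If there are finitely many fresh records, then $M_t\le M_{\lfloor(1-\delta)t\rfloor}+\eta\sqrt t$ eventually. This gives $\limsup M_t/\sqrt t\le\eta/(1-\sqrt{1-\delta})$. By the first claim, this cannot hold for both signs and every $\eta$. ∎

The next lemma holds for arbitrary adapted biases in the step density (2).

**Lemma A.2.** *Given $A,\delta>0$, there is $c=c(A,\delta)>0$ with the following property. For all large $n$ and every finite stopping time $t$, with conditional probability at least $c$,*
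$$
N_{t+v}-N_{t+u}\ge A(v-u)/\sqrt n-\delta\sqrt n\qquad(0\le u\le v\le n).
$$
*The same holds for $-N$.*

*Proof.* Use $m$ blocks of length $\ell=\lceil n/m\rceil$. The increment over a block has conditional mean zero, variance at least $\ell/12$, and fourth moment $O(\ell^2)$. It therefore exceeds $c_1\sqrt\ell$ with probability at least $2c_1$, for an absolute $c_1>0$. By Kolmogorov's inequality, the displacement within the block exceeds $\sqrt{\ell/c_1}$ with probability at most $c_1$.

So, with probability at least $c_1^m$, all increments in the statement are at least $c_1(v-u)/\sqrt\ell-C\sqrt\ell$. Choose $m$ large. ∎

## B. Proof of Theorem 3.2(i)

By hypothesis and monotonicity, there are $\kappa>1/3$ and $k_0$ such that

$$
b_t\ge2\sqrt{\kappa/k}\quad\text{whenever } k\ge k_0,\ R_t\le k,\ t\ge(K+1)k.\tag{7}
$$

**Step 1: an envelope.** Call $W\ge1$ an *envelope* at time $t$ if

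$$
\kappa\,\#\{s\le t:X_s\ge X_t+x\}\le(W-x)_+^2\qquad\text{for all }x\in\mathbb R.
$$

Put $W_*=\max(1,\sqrt{\kappa k_0})$. If $W_t$ is an envelope at time $t$, then

$$
W_{t+1}=\max\Big\{W_*,\sqrt{(W_t-\xi_{t+1})^2+\kappa}\Big\}
$$

is one at time $t+1$. For $x>0$, the new point is not counted. For $x\le0$, we have $(W_t-\xi_{t+1}-x)^2+\kappa\le(W_{t+1}-x)^2$.

Start this recursion at a stopping time $t_1$, with an envelope $W_{t_1}\ge W_*$. Let $\zeta$ be the first $t\ge t_1$ with $(K+1)W_t^2>\kappa t$. Since $R_t\le W_t^2/\kappa$, (7) gives $b_t\ge2\kappa/W_t$ before $\zeta$.

**Step 2: a small envelope can stay small.** For large $W_t$,
$$
W_{t+1}-W_t=-\xi_{t+1}+\frac{\kappa}{2W_t}+O(W_t^{-2}).
$$
Fix $2<p<1+3\kappa$. For $2<q\le p$ and $t<\zeta$, Taylor's formula gives

$$
\mathbb E[W_{t+1}^q-W_t^q\mid\mathcal F_t]\le\frac q2W_t^{q-2}\Big(\frac{q-1}3-\kappa+O(W_t^{-1})\Big)\le C-cW_t^{q-2}.\tag{8}
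$$

By optional stopping, for $n\ge t_1$,

$$
\mathbb P\Big(\max_{t_1\le s\le n\wedge\zeta}W_s\ge u\ \Big|\ \mathcal F_{t_1}\Big)\le(W_{t_1}^p+Cn)u^{-p}.\tag{9}
$$

Summing over dyadic time intervals bounds $\mathbb P(\zeta<\infty\mid\mathcal F_{t_1})$ by $C(W_{t_1}^2/t_1)^{p/2}+Ct_1^{1-p/2}$. This is at most $1/2$ if $t_1$ is large and $W_{t_1}^2\le\delta_1t_1$, for a fixed small $\delta_1>0$.

Work on $\{\zeta=\infty\}$, and take $1/p<\beta<1/2$. By (9) and Borel–Cantelli, $W_t=O(t^\beta)$. Choose $q\in(2,p]$ with $\beta(q-1)<1/2$. The martingale part of $W_t^q$ has increments $O(t^{\beta(q-1)})$, so it is $o(t)$. Then (8) gives
$$
\limsup_{t\to\infty}\frac1t\sum_{t_1\le s<t}W_s^{q-2}\le C.
$$
Thus the times with $W_s>A$ have upper density at most $CA^{2-q}$.

Since $b_s\ge2\kappa/W_s>0$ and $N_t=o(t)$, we get $\liminf X_t/t>0$. If $w$ is unbounded, then $b_s\to1$ along the times with $W_s\le A$, because $R_s$ is bounded there. Letting $A\to\infty$ gives $X_t/t\to1/2$.

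**Step 3: small envelopes occur.** Fix $\delta<1/10$ with $3\kappa\delta\le\delta_1$. Let $t$ be a large $(\delta,\eta)$-fresh record. Until time $(1+\delta)t$, the bias is nonnegative whenever the walk is above $X_t-\eta\sqrt t$. By Lemma A.2, with conditional probability at least $c(\eta)>0$, the walk first reaches $X_t+\sqrt{2\kappa t}$ at a time $t_1\le(1+\delta)t$.

At that time no point is above the walk. At most $3\delta t$ points are within distance $\sqrt{2\kappa t}$ of it, and there are at most $2t$ points in all. So $\sqrt{3\kappa\delta t}$ is an envelope, and Step 2 applies.

By Lemma A.1 and symmetry, the event asserted in the theorem almost surely has conditional probability bounded away from zero at infinitely many times. Lévy's zero-one law shows that it has probability one. The two signs are equally likely by symmetry. ∎

## C. A lower bound for deep excursions

Here $w$ is bounded. Call a record $t$ *$z$-supported* if the number $\ell$ of points below $X_t-z$ satisfies $g(\ell)\le1/z$. For its excursion, put
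$$
E_z=\{\tau_z<\tau_0,\ \tau_{z/2}\ge\delta z^2\}.
$$

**Lemma C.1.** *In each case below there is $\delta>0$ such that the bound holds for all large $z$, at every stopping time $t$ that is a $z$-supported record.*

*(a) If (5) holds and $\gamma>a/a_*$, then $\mathbb P(E_z\mid\mathcal F_t)\ge z^{-1}(\log z)^{-\gamma}$.*

*(b) If $\limsup\sqrt n\,g(n)<\lambda_0$, a small absolute constant, then $\mathbb P(E_z\mid\mathcal F_t)\ge z^{-3/2}$.*

*Proof.* **Step 1: change of measure.** Under a measure $Q$, let $Y$ start at $0$ and move from $y$ to $y+u>0$ with density $h(y+u)/(2h(y))$, for $|u|\le1$. Put $\sigma_s=\operatorname{sgn}(Y_{s+1}-Y_s)$, and write its conditional $Q$-mean as $m(Y_s)$. By Theorem 2.2, $m\ge0$, the product $mh$ is bounded, and $m(y)h(y)\to1/2$.

Index the biases by excursion time and regard them as functions of the path. Then

$$
\mathbb P(E_z\mid\mathcal F_t)=\mathbb E_Q\Big[\frac{h(0)}{h(Y_{\tau_z})}\prod_{s<\tau_z}(1-b_s\sigma_s);\ \tau_{z/2}\ge\delta z^2\Big].\tag{10}
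$$

Let $A_s=\#\{u<s:Y_u<Y_s\}$. By (3), $-1/z\le b_s\le\tanh g(A_s)$ before $\tau_z$. Define $\phi(k)=g(k)^2$ when $g(k)\le1/2$. For the finitely many other $k$, let $\phi(k)$ be a sufficiently large constant. Since $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, the logarithm of the product in (10) is at least $-V-Z-\Phi$, where

$$
V=\sum_{s<\tau_z}g(A_s)m(Y_s),\quad Z=\sum_{s<\tau_z}b_s(\sigma_s-m(Y_s)),\quad\Phi=\sum_{s<\tau_z}(\phi(A_s)+z^{-2}).
$$

The sum $Z$ is a stopped $Q$-martingale, so $\mathbb E_QZ^2\le\mathbb E_Q\Phi$.

**Step 2: duality.** Start $S$ at $0$. Let $H_i$ be its height at its $i$th ascending ladder epoch, and let $A^{(i)}$ count its positive terms up to that epoch.

Reverse a path of length $s$ by setting $S_u=Y_s-Y_{s-u}$. Positivity of $Y_1,\dots,Y_s$ becomes the event that $s$ is a ladder epoch, and $A_s$ becomes the number of positive terms. Hence, for $F\ge0$,

$$
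\mathbb E_Q\sum_{1\le s<\tau_z}F(A_s,Y_s)\le\sqrt6\sum_{i\ge1}\mathbb E[F(A^{(i)},H_i)h(H_i);H_i<z].\tag{11}
$$

We have $H_i\le i\le A^{(i)}$ and $H_i/i\to1/\sqrt6$. Hoeffding's inequality gives $\mathbb P(H_i<i/5)\le e^{-ci}$. For bounded $F$, the terms with $i>5z$ therefore contribute $O(1)$. Taking $F=1$ gives $\mathbb E_Q\tau_z\le Cz^2$.

Since the steps have variance $1/3$, Donsker's theorem gives $A^{(i)}/i^2\Rightarrow\Theta/2$. We also have

$$
\mathbb P(A^{(i)}\le k)\le Ce^{-ci^2/k}.\tag{12}
$$

To see this, assume $k\ge i$. The steps of $S$ taken from positive positions form an i.i.d. sequence. Let $S'$ denote its partial sums. Each positive sojourn of $S$ starts at height at most $1$, so $A^{(i)}\le k$ implies $H_i\le1+2\max_{j\le k}|S'_j|$. The maximal Hoeffding inequality and the tail bound on $H_i$ give (12).

Thus all moments of $i^2/A^{(i)}$ are bounded. Under (5), uniform integrability and (4) give

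$$
i\log i\ \mathbb E[g(A^{(i)})m(H_i)h(H_i)]\longrightarrow\frac a4\,\mathbb E\sqrt{2/\Theta}=\frac{a\sqrt\pi}4.
$$

Since $\sqrt{6\pi}/4=1/a_*$, (11) yields

$$
\mathbb E_QV\le(a/a_*+o(1))\log\log z,\qquad\mathbb E_Q\Phi\le C+C\sum_{i\ge2}\frac1{i\log^2i}<\infty.
$$

In case (b), the same estimates give $\mathbb E_QV\le C\lambda_0\log z+O(1)$ and $\mathbb E_Q\Phi\le C\lambda_0^2\log z+O(1)$, with $C$ absolute.

**Step 3: conclusion.** Fix $\varepsilon\in(0,1]$. Markov's inequality gives $Q(V\le(1+\varepsilon)\mathbb E_QV)\ge\varepsilon/2$. Under $Q$, the process $Y^2$ has bounded drift, so $Q(\tau_{z/2}<\delta z^2)\le C\delta$.

Choose $\delta$ small and $C_\varepsilon$ large. With $Q$-probability at least $\varepsilon/8$, the bound on $V$ holds, $\tau_{z/2}\ge\delta z^2$, and $|Z|+\Phi\le C_\varepsilon(1+\mathbb E_Q\Phi)$. By (10),

$$
\mathbb P(E_z\mid\mathcal F_t)\ge\frac{c\varepsilon}z\exp\big(-(1+\varepsilon)\mathbb E_QV-C_\varepsilon(1+\mathbb E_Q\Phi)\big).
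$$

Take $\varepsilon$ small for (a). For (b), take $\varepsilon=1$ and then $\lambda_0$ small. ∎

**Proof of Theorem 3.2(ii).** Fix a large $z$. Every sufficiently high record is $z$-supported, and reaching height $x$ takes at least $x$ excursions. Lemma C.1(b) and the martingale strong law give $\liminf T_x/x\ge\delta\sqrt z$. Let $z\to\infty$ and use symmetry. ∎

**Proof of the upper bound in (6).** We show that for every $\gamma>a/a_*$, almost surely,

$$
T_x\ge x^2(\log x)^{-2\gamma}\quad\text{for all large }x.\tag{13}
$$

Choose $a/a_*<\gamma'<\gamma$. Put $t_j=T_{4^j}\ge4^j$ and $z=\min(4^jj^{-\gamma},\sqrt{jt_j})$. By (5), $g(t_j)\le1/z$ for large $j$. So every record of height at least $2\cdot4^j$ is $z$-supported.

At least $4^j$ such records precede $t_{j+1}$ if that time is finite. By Lemma C.1(a), the probability that it is finite and none of their excursions satisfies $E_z$ is at most $\exp(-cj^{\gamma-\gamma'})$. Hence $t_{j+1}\ge\delta z^2$ eventually.

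For $r_j=t_j16^{-j}j^{2\gamma}$, this says $r_{j+1}\ge(\delta/16)\min(1,jr_j)$. It follows that $r_j\ge\delta/16$ eventually. As $\gamma$ was arbitrary, (13) follows. Apply it to $X$ and $-X$. ∎

**Proof of recurrence in Theorem 3.3.** Choose $a/a_*<\gamma<1$, and let $x=4^j$. Let $G_j$ be the event that the walk goes below $-x$ after $T_{2x}$ and before $T_{4x}$. We claim that, for large $j$,

$$
\mathbb P(G_j\mid\mathcal F_{T_{2x}})\ge cj^{-\gamma}\quad\text{on }\{T_{2x}<\infty,\ g(T_x)\le1/x\}.
$$

Consider the first $x$ excursions from $T_{2x}$. Their records are $x$-supported. By Lemma C.1(a), with probability at least $cj^{-\gamma}$, one of them satisfies $E_x$ or never ends. An excursion that never ends gives $G_j$, because the walk is unbounded.

When $E_x$ occurs, at least $\delta x^2$ points have depth less than $x/2$. While the depth remains at least $x/2$, the bias is thus at most $g(\delta x^2)\le1/x$. By Lemma A.2 for $-N$, with probability at least $c$ the walk descends a further $5x$ before returning to depth $x/2$. This proves the claim.

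By (13), $g(T_x)\le Cj^{\gamma-1}/x\le1/x$ eventually. The conditional Borel–Cantelli lemma shows that $\sup X=\infty$ implies $\inf X=-\infty$ almost surely. Symmetry and unboundedness finish the proof. ∎

## D. An upper bound for deep excursions

Assume (5) with $a>0$. We begin with a Brownian computation. Let $B$ start at $1$, let $\tau$ be its exit time from $(0,K)$, and put $\mathcal A_u=\int_0^u\mathbf 1\{B_v<B_u\}\,dv$. For $D>0$, define

$$
I(K,D)=\mathbb E_1\int_0^\tau(D+\mathcal A_u)^{-1/2}\,du>0.
$$

**Lemma D.1.** *For fixed $D$, $\liminf_{K\to\infty}I(K,D)/\log K\ge\sqrt{2\pi}$.*

*Proof.* Let $\ell$ be the occupation density at level $1$. Time reversal of killed Brownian motion gives

$$
I(K,D)=\int_0^K\mathbb E_y\int_0^\tau\Big(D+\int_0^u\mathbf 1\{B_v<y\}\,dv\Big)^{-1/2}d\ell_u\,dy.
$$

Fix a large $m$. Starting at $1$, let $e_m$ be the expected local time there before time $m$ or the exit from $(0,m)$, whichever comes first. As $m\to\infty$, $e_m$ increases to $2$, the Green function of the half-line at $(1,1)$.

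Starting at $y\in[2,K/m]$, the time $\Gamma$ spent below $y$ before hitting $1$ has the law of $(y-1)^2\Theta$. The probability of hitting $K$ first is at most $1/m$. By the Markov property, (4) and Cauchy–Schwarz, the integrand in $y$ is at least

$$
e_m\mathbb E_y[(D+m+\Gamma)^{-1/2};\ 1\text{ is hit before }K]\ge\frac{e_m}y\Big(\sqrt{\pi/2}-Cm^{-1/2}-o(1)\Big).
$$

Here $o(1)$ refers to $y\to\infty$, uniformly in $K$. Integrate, let $K\to\infty$, and then let $m\to\infty$. ∎

**Proposition D.2.** *Let $0<\gamma<a/a_*$. There are an integer $K\ge2$ and a constant $C$ such that the following holds for all large powers $z$ of $K$. Consider any walk with the step density in (2), whose adapted biases satisfy*

$$
b_s\ge\tanh g(R_s)-g_0,\qquad g_0=\frac1{z\sqrt{\log z}},\tag{14}
$$

*from a record stopping time $t$ onward. Summing over the excursions that start at heights in $[X_t,X_t+\Lambda)$, we have*

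$$
\mathbb E\Big[\sum\Big(\mathbf 1\{\tau_z<\tau_0\}+\frac{\tau_0\wedge\tau_z}{z^2}\Big)\ \Big|\ \mathcal F_t\Big]\le C\Big(1+\frac\Lambda z\Big)(\log z)^{-\gamma}.
$$

*Proof.* In Steps 1–3, $C$ is absolute and $C_K$ depends only on $K$. Put $y_j=K^j$, and consider only scales $y_j\le z$.

**Step 1: a supermartingale.** Let $\psi(u)=2+u-2g_0u^2$. It is positive on $[-1,z+1]$ and comparable to $1+u$ on $[0,z+1]$. Before $\tau_0\wedge\tau_z$, the conditional mean increment of $\psi(Y)$ is

$$
-\tfrac12\psi'(Y)b-\tfrac23g_0\le-\tfrac12(1-4g_0z)(b+g_0)\le0.\tag{15}
$$

Put $\theta_0=0$ and $\theta_j=\tau_{y_j}$ for $j\ge1$. Define the *mass* of an excursion at scale $j$ by
$$
\pi_j=\psi(Y_{\theta_j})\mathbf 1\{\theta_j<\tau_0\}.
$$
By (15), $(\pi_j)$ is a supermartingale.

*Stage $j$* runs from $\theta_j$ to $\theta_{j+1}\wedge\tau_0$. Write $d_j$ for its duration, with $d_j=0$ if the excursion has already ended. For $y=y_{j+1}$, the nonnegative process $(Y+1)(4y-Y)$ has drift at most $2yg_0-1/3\le-1/4$ during this stage. Hence, conditionally on the start of the stage,

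$$
\mathbb Ed_j\le Cy_{j+1}\pi_j.\tag{16}
$$

**Step 2: loss of mass in one stage.** Call stage $j$ *crowded* if, at its start, more than $Dy_j^2$ points of the entire past have depth less than $y_{j+1}$. Fix

$$
0<\beta<\beta(K,D):=\frac{\sqrt3\,a\,I(K,D)}{4\log K}.
$$

We claim that for all large $j$, uniformly in $z$, the history and the biases, a stage that is not crowded satisfies

$$
\mathbb E[\pi_{j+1}\mid\text{past at }\theta_j]\le(1-\beta/j)\pi_j.\tag{17}
$$

Put $y=y_j$, and let $G$ be the sum of $b+g_0$ over the stage. Note that $\pi_j\sim y$. By (15), it suffices to show that along any sequence of such stages with $j\to\infty$,

$$
\liminf\frac{\log y}y\,\mathbb EG\ge\frac{\sqrt3\,a}2I(K,D).\tag{18}
$$

Passing to a subsequence, we may assume $\mathbb EG=O(y/\log y)$. Continue the path after the stage with unbiased steps. Since $|b|\le(b+g_0)+g_0$ and $g_0y\to0$, the sum of $|b|$ over $O(y^2)$ steps is $o(y)$ in probability. The martingale invariance principle shows that $y^{-1}Y_{\theta_j+\lfloor3y^2u\rfloor}$ converges to $B_u$. By Skorokhod's representation, take the convergence to be almost sure and locally uniform.

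Brownian motion spends zero time at every level. So, for $u<\tau$, the number of points above the walk at the corresponding step is at most $3y^2(D+\mathcal A_u+o(1))$. At that step, (5) and (14) give

$$
b+g_0\ge\frac{a-o(1)}{2\sqrt3\,y\log y\,\sqrt{D+\mathcal A_u}}.
$$

Fatou's lemma proves (18).

**Step 3: crowded stages carry little mass.** Let $\Pi_j(\Lambda)$ be the conditional mean of $\sum\pi_j$ over the excursions in a window of length $\Lambda$ as in the statement. We construct numbers $\rho_j$, independent of $z$, such that

$$
\Pi_j(\Lambda)\le\rho_j(\Lambda+y_j)\quad\text{for every }\Lambda\text{ and every starting record}.\tag{19}
$$

They will satisfy $\frac34\rho_j\le\rho_{j+1}\le\rho_j$.

At each record, the next step exceeds $1/2$ with probability at least $1/8$. So the window contains at most $C(\Lambda+1)$ records on average. Thus (19) holds at every scale with an absolute constant $C_0$ in place of $\rho_j$. We use this value up to a large initial index.

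Suppose (19) holds through a large index $j$, with $y_{j+1}\le z$. Since $K\ge2$,

$$
\sum_{i<j}y_{i+1}^k\rho_i\le Cy_j^k\rho_j\qquad(k=1,2).\tag{20}
$$

In a crowded stage, either the current excursion or the earlier history supplies more than $Dy_j^2/2$ of the points.

*The current excursion.* For $i<j$, the supermartingale property and (16) give
$$
\mathbb E[\pi_jd_i]\le\mathbb E[\pi_{i+1}d_i]\le Cy_{i+1}^2\mathbb E\pi_i.
$$
Sum over $i$ and over the excursions. By (20), those with $\theta_j>Dy_j^2/2$ have expected total mass at most $(C/D)\rho_j(\Lambda+y_j)$.

*The earlier history.* Cover the window by consecutive cells of length $y_j$. The first $K+1$ cells contribute at most $(K+2)\rho_jy_j$, by (19).

For any later cell, let $J$ be that cell extended downward by $Ky_j$. This interval was unvisited at time $t$. Let $\nu$ count the visits to $J$ before the walk passes its upper end. All these visits belong to excursions that start in $J$.

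By (16), (19) and (20), these excursions spend expected time at most $C_K\rho_jy_j^2$ in stages below $j$. The probability that any of them reaches depth $y_j$ is at most $C_K\rho_j$. After that happens, the expected number of further visits is at most $C_Ky_j^2$. Indeed, by Lemma A.2, from anywhere in $J$ the walk passes its upper end within $y_{j+1}^2$ steps with probability bounded below. Hence $\mathbb E\nu\le C_K\rho_jy_j^2$.

Consider the first record in the cell at which $J$ contains more than $Dy_j^2/2$ points. It exists with probability at most $C_K\rho_j/D$. Applying (19) at that record bounds the expected remaining mass in the cell by $2\rho_jy_j$.

Summing over cells, the expected mass of all crowded stages is at most

$$
\varepsilon_j\rho_j(\Lambda+y_j)+(K+2)\rho_jy_j,\qquad\varepsilon_j=\frac{C+C_K\rho_j}D.
$$

If $\varepsilon_j\le\varepsilon<1$, then (17) gives

$$
\Pi_{j+1}(\Lambda)\le\Big(1-\frac{(1-\varepsilon)\beta}j\Big)\rho_j(\Lambda+y_j)+\frac\beta j(K+2)\rho_jy_j.
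$$

For large $j$, replacing $y_j$ by $y_{j+1}$ in the first term absorbs the second. So (19) holds at $j+1$ with

$$
\rho_{j+1}=\Big(1-\frac{(1-\varepsilon)\beta}j\Big)\rho_j.\tag{21}
$$

**Step 4: choice of parameters.** Choose $\varepsilon>0$ with $(1-\varepsilon)a/a_*>\gamma$. With the absolute constant $C$ in $\varepsilon_j$, put $D_2=2C/\varepsilon$. Lemma D.1 gives $\liminf_{K\to\infty}\beta(K,D_2)\ge a/a_*$. Fix $K$ with $(1-\varepsilon)\beta(K,D_2)>\gamma$.

First run (21) with $D=(C+C_KC_0)/\varepsilon$. This is permitted because $\rho_j\le C_0$, and it drives $\rho_j$ to zero. Once $C_K\rho_j\le C$ and $j$ is large enough, switch to $D=D_2$ and $\beta=\gamma/(1-\varepsilon)$. We obtain $\rho_j=O(j^{-\gamma})$.

At $y_j=z$, (19) bounds the number of deep excursions. Equations (16) and (20) bound the total time. ∎

Condition (14) can fail at depths comparable to the distance from the origin, since the walk may cross its median and be pushed downward. The next lemma covers these last scales.

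**Lemma D.3.** *Fix $p>0$. Let $z$ be a large integer and $z\le x\le z(\log z)^p$. Suppose an excursion of (1) has just reached depth $z$, and at least $z^2$ points lie at depth greater than $x$. Its conditional probability of reaching depth $x$ is at most $Cz/x$.*

*Proof.* Take $y=2^iz\le x/2$, and restart the clock at $\tau_y$. Let $\theta$ be the exit time of $Y$ from $(0,2y)$, truncated at a fixed integer. Put $A'_s=\#\{0\le u<s:Y_u>Y_s\}$. We first show that

$$
\mathbb E\,\#\{s<\theta:A'_s<k\}\le Cy\sqrt k\qquad(z^2\le k\le2y^2).\tag{22}
$$

The first $2k$ times contribute at most $Cy\sqrt k$. For $s\ge2k$, let $q_s$ be the $k$th largest of $Y_0,\dots,Y_{s-1}$, and put $D_s=Y_s-q_s$. Then $A'_s<k$ exactly when $D_s>0$. Inserting $Y_s$ increases the sum of the $k$ largest values by $(D_s)_+$. So at most $2y\sqrt k$ times have $D_s>\sqrt k$.

Let $f$ be the convex $C^1$ function with $f=0$ on $(-\infty,0]$ and $f''=\mathbf 1_{(0,2\sqrt k)}$. When $D_s>0$, at least $k$ points lie above the walk, so $b_s\le g(k)\le1/(100\sqrt k)$. The conditional mean of $f(D_s+Y_{s+1}-Y_s)-f(D_s)$ is therefore at least

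$$
\tfrac1{24}\mathbf 1\{0<D_s\le\sqrt k\}-\tfrac1{100}\mathbf 1\{D_s>0\}.
$$

The sequence $q_s$ is nondecreasing, with total increase at most $2y$. Since $f'\le2\sqrt k$, its updates reduce $f(D_s)$ by at most $4y\sqrt k$ in total. Also $0\le f(D_s)\le Cy\sqrt k$. Summing the increments proves (22).

The negative part of the bias satisfies $b_s^-\le g(\max(z^2,A'_s))$. Put $G=\mathbb E\sum_{s<\theta}b_s^-$ and $\varepsilon=\log\log z/\log z$. Summing (22) over the $O(\log\log z)$ dyadic values of $k$ gives
$$
G\le C\varepsilon y+g(y^2)\mathbb E\theta.
$$
The drift of $(Y+1)(8y-Y)$ is at most $Cyb_s^--1/3$, so $\mathbb E\theta\le Cy^2+CyG$. Since $y\,g(y^2)=O(1/\log z)$, we get $G\le C\varepsilon y$.

Apply optional stopping to $Y$ and remove the truncation. The probability of reaching depth $2y$ is at most $\frac12(1+C\varepsilon)$. Multiply over the $O(\log\log z)$ values of $y$. ∎

**Proof of transience in Theorem 3.3.** Choose $1<\gamma<a/a_*<\gamma'$, and take $K$ from Proposition D.2. For $x=2^j$, let $z$ be the largest power of $K$ not exceeding $x(\log x)^{-\gamma'}$. Let $F_j$ be the event that $T_x\ge z^2$ and the walk goes below $x$ after $T_{2x}$ and before $T_{4x}$.

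On $\{T_x\ge z^2\}$, we have $L_s\ge z^2$ while the walk is above $x$. By (3), condition (14) holds from $T_{2x}$ until the first drop below $x$. To apply the proposition, replace the biases after that drop by $\tanh g(R_s)$.

The expected number of excursions from $[2x,4x)$ that reach depth $z$ before the drop is at most $C(x/z)(\log z)^{-\gamma}$. By Lemma D.3, each goes on to depth $x$ with probability at most $Cz/x$. Thus $\mathbb P(F_j)\le Cj^{-\gamma}$, which is summable.

Together with (13), this shows that almost surely on $\{\sup X=\infty\}$,

$$
X_t\ge M_t/4\quad\text{for all large }t.\tag{23}
$$

Symmetry and unboundedness give transience. ∎

**Proof of the lower bound in (6).** For $a=0$, use Lemma A.1. Otherwise fix $0<\gamma<a/a_*$. At a large $(1/2,\eta)$-fresh record $t$, let $z$ be the largest power of $K$ not exceeding $\eta\sqrt t$. Until some excursion reaches depth $z$, we have $L_s\ge t/2$, so (14) holds. Modify the later biases as above.

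Apply Proposition D.2 with $\Lambda=cz(\log z)^\gamma$ and $c$ small. With conditional probability at least $1/2$, no excursion in this window reaches depth $z$, and the walk gains $\Lambda$ within $z^2$ steps. By Lemma A.1 and Lévy's zero-one law, the limsup in (6) is at least $\gamma$ almost surely. This completes the proof of Theorem 3.3. ∎

## E. Proof of Theorem 3.4

Let $\Omega_n$ be the event that $R_t\ge n$ occurs strictly before $L_t\ge n$. The next lemma shows that even a walk escaping to the right has a fixed chance of this event.

**Lemma E.1.** *There is an absolute $c_0>0$ such that, under (5) with $a>a_*$ and for every fixed $t_0$, almost surely,*
$$
\liminf_{n\to\infty}\mathbb P(\Omega_n\cup\{X_{n-1}<-t_0\}\mid\mathcal F_{t_0})\ge c_0.
$$

*Proof.* Condition on $\mathcal F_{t_0}$. The claim is immediate if $X_t\to-\infty$ has probability at least $1/2$. So assume that $X_t\to+\infty$ has probability at least $1/2$.

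On that event, Theorem 3.1 with Borel–Cantelli, together with (13), gives $t^{0.4}\le M_t\le t^{0.55}$ eventually. By (23), eventually $L_t\ge t^{1/3}$, and hence $b_t\ge-t^{-1/6}$.

Put $n_0=\lceil n/20\rceil$, $y=n^{1/10}$ and $z=\delta\sqrt n$, where $\delta\le1/10$ will be absolute. For $t\ge n_0$, let
$$
\bar M_t=\max_{n_0\le s\le t}X_s,\qquad\bar Y_t=\bar M_t-X_t,\qquad\theta=\inf\{t\ge n_0:\bar Y_t\ge z\}.
$$
On $\{X_t\to+\infty\}$, the following two facts hold outside an event of probability $o(1)$.

*First, if $n_0\le t\le n$ and $y\le u\le\min(\bar Y_t,z)$, at least $cu^2/\log n$ points lie above $\bar M_t-u$.* Consider the descent from $\bar M_t$ until depth $u$ is first reached. If some bias during it is negative, then at least $n/40$ points lie above the walk at that moment. Otherwise $N$ falls by at least $u$. By Azuma's inequality and a union bound, every such fall before time $n$ takes at least $cu^2/\log n$ steps.

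In particular, (5) gives $\bar Y_tb_t\le C/\sqrt{\log n}$ whenever $y\le\bar Y_t\le z$.

*Second, only $o(n)$ times in $[n_0,n/10]$ have $\bar Y_t\le2y$.* At each such time, start a trial of length $\lceil y^2\rceil$, unless one is running. Call it a success if the event of Lemma A.2 holds with parameters $5$ and $1$. Since the biases are at least $-1/y$, each success raises $\bar M$ by at least $y$. Outside an event of probability $o(1)$, $\sqrt n$ trials would raise it by $cn^{0.6}$, contradicting $M_n\le n^{0.55}$. So the trials occupy $O(n^{0.7})$ steps.

Before $\theta$, the drift of $(\bar Y_t-y)_+^2$ is at least $-o(1)$. It is at least $1/3-o(1)$ when $\bar Y_t>2y$. If $\theta>n/10$, the accumulated drift by time $n/10$ is thus at least $n/60-o(n)$, while the process is at most $n/100$. Its stopped martingale part has variance at most $C\delta^2n^2$, with $C$ absolute. By Chebyshev's inequality, this case has probability at most $C\delta^2$.

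Choose $\delta$ small. For large $n$, with probability at least $1/4$, we have $\theta\le n/10$, and at least $cn/\log n$ points lie above $X_\theta+z/2$ at time $\theta$. Below that level the bias is at most $g(cn/\log n)=o(n^{-1/2})$. By Lemma A.2 for $-N$, with conditional probability bounded below by an absolute constant,

$$
X_v-X_u\le-(v-u)/\sqrt n+z/4\qquad(\theta\le u\le v\le2n).
$$

Then $L_v\le n/10+n/40+1<n$ for all $v\le2n$, so $\Omega_n$ occurs. ∎

**Proof of Theorem 3.4.** Multiply $w(m)$ by $n^2$ for all $m\ge n$. The new weight is more repulsive and satisfies (5) with the same $a$. Its walk has the original law until $\max(L_t,R_t)\ge n$, which first happens between times $n$ and $2n$.

On $\Omega_n$, we have $R\ge n>L$ at that time. Left steps preserve these inequalities, and while they hold a right step has probability at most $n^{-2}$. So, with probability $1-o(1)$, the next $20n$ steps all go left and take the walk below $-n$.

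Now use Lemma E.1 and its mirror image. Given $t_0$ and $\varepsilon>0$, we can choose $n>t_0$ with the following property. Outside a set of histories of probability $\varepsilon$, the modified walk goes below $-t_0$ during $(t_0,22n]$ with conditional probability at least $c_0/2$, given $\mathcal F_{t_0}$. The same holds for going above $t_0$.

Iterate this construction, choosing $n_{k+1}$ for $t_0=22n_k$ and $\varepsilon=2^{-k}$. Set

$$
w'(m)=w(m)\prod_{k:\,n_k\le m}n_k^2.
$$

Modifications after the $k$th do not change the law up to time $22n_k$. The Borel–Cantelli lemma and its conditional form give $\liminf X_t=-\infty$ and $\limsup X_t=+\infty$ almost surely under $w'$. ∎
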